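# The Price of a Shared Gram Matrix: Exact Thresholds for Off-the-Grid Blind Demixing with Gaussian Codebooks, Many Users and Long Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In off-the-grid blind deconvolution and demixing, one receiver observes a mixture of $r$ users. User $i$ sends $k_i$ symbols over $s_i$ paths with unknown continuous delays. Daei, Razavikia, Skoglund, Fodor and Fischione proposed minimizing a sum of atomic norms. Their guarantee has order $(k_+/k_-)\sum_i s_ik_i$ up to logarithms, where $k_\pm$ are the extreme message lengths. They cast the method as a semidefinite program in which all users share one Gram matrix.

We find the asymptotic sample thresholds at which these programs have a dual certificate, with exact constants. Write $S=\sum_i s_i$ and $K=\sum_i k_i$. The shared program has threshold $(2S-r+1)K$, which is quadratic in the number of users. The sum of atomic norms has threshold $\sum_i s_ik_i+k_+S$, and optimal weights lower this to $2\sum_i s_ik_i$. One formula covers every weighting and every partition of the users among Gram matrices.

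We assume complex Gaussian codebooks, random path phases and many users, none of them dominant. The converse needs message lengths and normalized delay separations that are at least polylogarithmic. The matching construction needs them larger by a factor polynomial in the group size, the paths per user and the weight ratio.

## I. Introduction

A receiver that serves many low-rate devices saves bandwidth if it can decode them without pilots. It must then learn the channels from the same samples that carry the data. Whether this pays off depends on how the number of samples grows with the number of devices.

Daei et al. [1] formalize the task as *off-the-grid blind deconvolution and demixing* (OBDD). The receiver holds $N=4M+1$ frequency samples

$$
y=\sum_{i=1}^r\sum_{l=1}^{s_i}c_l^i\,a(\tau_l^i)\odot B_if_i,\qquad a(\tau)=\big(\mathrm e^{-\mathrm j2\pi n\tau}\big)_{n=-2M}^{2M}. \tag{1}
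$$

The codebooks $B_i\in\mathbb C^{N\times k_i}$ are known. The unit-norm messages $f_i$, the gains $c_l^i\ne0$ and the delays $\tau_l^i\in[0,1)$ are unknown.

Let $D=\sum_i s_ik_i$. Theorem 1 of [1] states that a sum of atomic norms recovers the lifted unknowns from order $(k_+/k_-)D$ samples, up to a coherence factor and four logarithms. The method is then written as a semidefinite program (SDP) with a single $N\times N$ Gram matrix. We ask how many samples each of these programs really needs.

### A. Related Works

Dual certificates for continuous sparse recovery go back to [2], [3]. For one user with an unknown waveform, Chi [4] obtained order $s^2k^2$ samples, and Yang, Tang and Wakin [5] obtained order $sk$, both up to logarithms. Mixtures are treated by atomic norms in [1], [6], [7] and by Hankel lifting in [8], [9]. These works give sufficient conditions with unspecified constants. For a discrete model with Gaussian dictionaries, Flinth [10] proved that order $k_+S$ samples suffice, up to logarithms.

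Exact thresholds are known for unstructured Gaussian measurements [11]–[13]. In that setting, long blocks need twice as many measurements as there are nonzero entries. Weighting a block by the square root of its length is the rule of Yuan and Lin [14]. These threshold results do not cover (1), where each codebook column is reused at a continuum of delays. They also say nothing about the coupling that a shared Gram matrix creates.

Our certificate is a variant of the least-norm certificate of Fuchs [15], with the derivative constraints of [2]. Conditioning on part of a Gaussian design to obtain a sharp threshold follows Wainwright [16]. Lemma 1 is of the same type as the sample covariance bounds in [17].

### B. Contributions and Key Differences to Prior Works

We allow any partition of the users into groups, with one Gram matrix and one weight per group. Theorem 1 gives the threshold $N^\star$ for the existence of a dual certificate. It assumes Gaussian codebooks, random phases and no dominant user.

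Let $L=\log N^\star$, and let $\Delta$ be the least separation of delays within a group. The converse holds when $\min\{k_-,N^\star\Delta\}\ge L^4$. The table gives three cases, together with the larger value of this minimum that our construction needs.

| Program | Threshold $N^\star$ | Needed for the construction |
|---|---|---|
| One shared Gram matrix, as in the SDP of [1] | $(2S-r+1)K$ | $r^2s_+L^4$ |
| Sum of atomic norms, as in Theorem 1 of [1] | $D+k_+S$ | $s_+L^4$ |
| Atomic norms with weights $\sqrt{k_i}$ | $2D$ | $(k_+/k_-)s_+L^4$ |

Thus the two programs of [1] are not equivalent. For identical users, their thresholds differ by a factor of at least $r/2$.

The converse combines two obstructions. Sharing forces additional zeros on the dual polynomials, and it bounds the nuclear norm of their coefficients. The second obstruction acts even when every user has a single path. The construction exhibits a Gram matrix as soon as both obstructions are overcome.

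Gaussian codebooks are unbounded, so they lie outside the hypotheses of [1]. Proposition 2 gives weaker, non-asymptotic bounds for unit-modulus codebooks, which satisfy those hypotheses.

### C. Outline

Section II sets up the lifted problem, and Section III defines the family of programs. Section IV states and discusses the thresholds, and Section V concludes. All proofs are in the appendices.

### D. Notation

A star denotes the conjugate transpose, a bar the entrywise conjugate, and $\odot$ the entrywise product. The norm $\|\cdot\|$ is Euclidean or spectral. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The $n$-th row of $A$ is $A(n,:)$, and $\mathbf e_n$ is a standard basis vector. Subscripts $+$ and $-$ denote a maximum and a minimum. Distances between delays are measured on the circle. We write $u\lesssim v$ for $u=O(v)$.

## II. Problem Formulation

Put $H_i=\sum_l c_l^if_ia(\tau_l^i)^T$. Then (1) reads $y=\mathcal B(H_1,\dots,H_r)$ for a linear map $\mathcal B$. Let $\|\cdot\|_{\mathcal A}$ be the atomic norm generated by the matrices $fa(\tau)^T$ with $\|f\|=1$. For weights $w_i>0$, consider

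$$
\min\ \sum_i w_i\|Z_i\|_{\mathcal A}\quad\text{subject to}\quad\mathcal B(Z_1,\dots,Z_r)=y. \tag{2}
$$

The atomic norm program of [1] has all $w_i=1$.

For $\lambda\in\mathbb C^N$, define

$$
X_i=B_i^*\operatorname{diag}(\lambda),\qquad q_i(\tau)=X_i\overline{a(\tau)}.
$$

The dual of (2) maximizes $\operatorname{Re}\lambda^*y$ subject to $\|q_i(\tau)\|\le w_i$ for all $i$ and $\tau$.

## III. Semidefinite Programs with Shared Gram Matrices

Partition the users into groups. Group $g$ has a weight $w_g>0$, and $w_i=w_g$ for $i\in g$. Consider

$$
\begin{aligned}
\max_{\lambda,\,(Q_g)}\ \operatorname{Re}\lambda^*y\quad\text{subject to}\quad&Q_g\succeq X_i^*X_i\quad(i\in g),\\
&a(\tau)^TQ_g\overline{a(\tau)}=w_g^2\quad(\tau\in[0,1)).
\end{aligned} \tag{3}
$$

The last condition says that $Q_g$ has trace $w_g^2$ and that each of its other diagonals sums to zero. With one group of weight one, a Schur complement turns (3) into the SDP of [1, Sec. III], up to conjugation conventions. With singleton groups, (3) is the dual of (2), by the Fejér–Riesz theorem.

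Write $\omega_l^i=c_l^i/|c_l^i|$. Every feasible point has $\|q_i(\tau)\|\le w_i$, and

$$
\lambda^*y=\sum_{i,l}c_l^i\,q_i(\tau_l^i)^*f_i .
$$

Hence the value of (3) is at most $\sum_{i,l}w_i|c_l^i|$.

**Definition 1.** Program (3) is *exact* if it attains this value. Equivalently, it has a feasible point, called a *certificate*, with

$$
q_i(\tau_l^i)=w_i\,\omega_l^i f_i\quad\text{for all } i,l. \tag{4}
$$

Condition (4) is what justifies reading the delays from the peaks of $\|q_i\|$ in [1].

For singleton groups, exactness is also necessary for recovery under the separation assumed in [1]. If each user's delays are $1/M$-separated and $M\ge64$, then [2, Thm. 1.2] gives $\|H_i\|_{\mathcal A}=\sum_l|c_l^i|$. By strong duality, $(H_i)$ then minimizes (2) if and only if (3) is exact.

**Proposition 1.** *Every certificate has the following properties, for each group $g$.*

1. *Let $i,i'\in g$, and let $\psi=\sum_l v_l\,a(\tau_l^{i'})$ with $\sum_l\bar v_l\omega_l^{i'}=0$. Then $X_i\bar\psi=0$.*
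2. *A matrix made of distinct rows of the matrices $X_i$, $i\in g$, has nuclear norm at most $w_g(\sum_{i\in g}k_i)^{1/2}$.*

*Proof.* See Appendix A.

**Remark 1** (Intuition behind Proposition 1). With separate Gram matrices, $q_i$ has to interpolate only at the delays of user $i$. With a shared one, it is also constrained at the delays of every other multipath user in the group. In addition, all users in the group draw on one trace budget.

## IV. Performance Limits and Guarantee

Let $r_g$, $S_g$ and $K_g$ be the numbers of users, paths and message symbols in group $g$. Put $\Sigma=\sum_i w_i^2s_i$ and

$$
N^\star=N_{\rm z}+N_{\rm e},\qquad N_{\rm z}=\sum_g(S_g-r_g+1)K_g,\qquad N_{\rm e}=\Sigma\,\max_g\frac{K_g}{w_g^2}. \tag{5}
$$

The term $N_{\rm z}$ counts forced zeros, and $N_{\rm e}$ is the cost of the trace budget. Let $\Delta$ be the least distance between the delays of two paths in the same group, with $\Delta=1$ if there is no such pair.

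We consider a sequence of instances with $N^\star\to\infty$, put $L=\log N^\star$, and assume the following.

1. **Random codebooks and phases.** The codebook entries are $\mathcal{CN}(0,1)$, the phases $\omega_l^i$ are uniform on the unit circle, and all are independent. The messages, the delays and the moduli $|c_l^i|$ are deterministic.
2. **No dominant user.** $\Sigma\ge L^4\max_i w_i^2s_i$.
3. **Length and separation.** $\min\{k_-,N^\star\Delta\}\ge L^4$.

**Theorem 1.** *Fix $\epsilon>0$. Under Assumptions 1–3, the following hold with probability tending to one.*

*(a) If $N\le(1-\epsilon)N^\star$, then (3) is not exact.*

*(b) Suppose also that*

$$
\min\{k_-,N^\star\Delta\}\ge\rho L^4,\qquad\rho=s_+\Big(\frac{w_+}{w_-}\Big)^2\max_g r_g^2. \tag{6}
$$

*If $N\ge(1+\epsilon)N^\star$, then (3) is exact. For singleton groups, $(H_i)$ is moreover the unique minimizer of (2).*

*Proof.* See Appendix B.

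**Proposition 2.** *Let all codebook entries and all phases be independent and uniform on the unit circle, and let all weights be one. For any fixed messages, delays and moduli:*

1. *With singleton groups, (3) is exact with probability at most $N/(k_+S)$.*
2. *With one group, (3) is almost surely not exact if $N\le(S-r)K$. If two users have a common delay, it is almost surely not exact for any $N$.*

*Proof.* See Appendix C.

**Remark 2** (Discussion about sharing). Split $r$ users with $s_i=s$ and $k_i=k$ into $b$ equal groups of equal weight. Then

$$
N^\star=rk\Big(1+(2s-1)\frac rb\Big).
$$

Under Assumptions 1–3, a sample count linear in $r$ therefore needs order $r$ Gram matrices. All hypotheses, including (6), hold for example when $s$ is fixed, $k=r^3\to\infty$ and $\Delta\ge1/(2rs)$.

**Remark 3** (Discussion about degrees of freedom). Since $S_g-r_g+1\ge s_i$ for $i\in g$, we have $N_{\rm e}\ge N_{\rm z}\ge D$. So $N^\star\ge2D$ for every partition and weighting. Singleton groups with $w_i=\sqrt{k_i}$ give equality. In the regime of Theorem 1, the best member of the family thus needs twice the "atomic degrees of freedom" of [1]. This limit concerns the programs (3) and is not information-theoretic.

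**Remark 4** (Comparison with [1, Theorem 1]). That theorem concerns (2), and our results do not contradict it. Its factor $k_+/k_-$ cannot be removed, however. Give one user a single path and message length $k_+$, give all others length $k_-$, and let $S\ge k_+/k_-$. Then $D\le2k_-S$, so

$$
k_+S\ge\tfrac12(k_+/k_-)D,
$$

and the first part of Proposition 2 applies. The second part shows that the guarantee does not carry over to the SDP displayed in [1]. Using one Gram matrix per user restores the equivalence with (2).

## V. Conclusion and Future Directions

For Gaussian codebooks, random phases, many users, long messages and well separated delays, formula (5) is the exact threshold of the programs (3). It quantifies the cost of sharing a Gram matrix and of mismatched weights.

We do not know whether (6) can be relaxed to Assumption 3. The constant for a bounded number of users, or for delays only $1/M$ apart, is also undetermined. Finally, the converse concerns exactness. It does not say how far the peaks of an inexact program lie from the true delays.

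## Appendix A: Proof of Proposition 1

The matrix $Q_g-X_{i'}^*X_{i'}$ is positive semidefinite. By (4), its quadratic form vanishes at $\overline{a(\tau_l^{i'})}$. Therefore

$$
Q_g\overline{a(\tau_l^{i'})}=w_g\,\omega_l^{i'}X_{i'}^*f_{i'}. \tag{7}
$$

For $\psi$ as in the first claim, this gives $Q_g\bar\psi=0$. Since $X_i^*X_i\preceq Q_g$, we get $X_i\bar\psi=0$.

Each row $\xi^*$ of $X_i$ satisfies $\xi\xi^*\preceq Q_g$, so $\xi=Q_g^{1/2}c$ with $\|c\|\le1$. A matrix of such rows equals $CQ_g^{1/2}$ with $\|C\|_F^2\le K_g$. Its nuclear norm is at most $\|C\|_F\|Q_g^{1/2}\|_F\le w_g\sqrt{K_g}$. ∎

## Appendix B: Proof of Theorem 1

*Proof road-map.* The forced zeros confine $\lambda$ to the range of a projector $P$, whose diagonal is almost constant (Part B). A nuclear norm estimate on this range proves the converse (Part C). We then construct an interpolating $\lambda$ (Part D) and bound its polynomials (Parts E and F). Part G builds the Gram matrices.

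### A. Preliminaries

Padding $\lambda$ and $Q_g$ with zeros preserves feasibility and the polynomials $q_i$. So we may assume $\epsilon\le1/5$ and $N=(1\mp\epsilon)N^\star+O(1)$.

"W.h.p." means with probability at least $1-N^{-c}$ for any prescribed constant $c$. Implied constants may depend on $c$ and $\epsilon$. We take union bounds over $N^{O(1)}$ events without comment.

From (5) and Assumption 2,

$$
N_{\rm z}\le\sum_gS_gK_g\le N_{\rm e},\qquad K_g\le\frac{w_g^2N_{\rm e}}{\Sigma}\le\frac{N^\star}{L^4},\qquad\sum_gr_gS_g\le\frac{N^\star}{k_-}. \tag{8}
$$

In particular, $r,S,K\le N^\star\le2N$ and $N_{\rm z}\le2N/3$.

By unitary invariance, take $f_i=\mathbf e_1$. Let $x_i$ be the first column of $B_i$, and call the other columns *idle*. Define

$$
h_i=\sum_l\omega_l^i\,a(\tau_l^i),\qquad\tilde y=\sum_iw_i\,h_i\odot x_i .
$$

For each $n$, the variables $|h_i(n)|^2/s_i$ are independent, have mean one and are uniformly subexponential. Suppose $0\le\pi_i\le\Pi/L^4$ and $\sum_i\pi_i\le\Pi$. Bernstein's inequality gives, w.h.p.,

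$$
\max_n\Big|\sum_i\pi_i\big(|h_i(n)|^2/s_i-1\big)\Big|\lesssim\Pi L^{-3/2}. \tag{9}
$$

Take $\pi_i=w_i^2s_i$. Given the phases, $\tilde y$ then has independent Gaussian entries of variance $(1+o(1))\Sigma$, and it is independent of the idle columns.

Let $\kappa(t)=N^{-1}\sum_n\mathrm e^{\mathrm j2\pi nt}$ be the Dirichlet kernel. For $|t|\le1/2$ and $\ell=0,1,2$, we have the elementary estimates

$$
|\kappa^{(\ell)}(t)|\lesssim\frac{N^\ell}{1+N|t|},\qquad1-\kappa(t)^2\asymp\min\{1,N^2t^2\}. \tag{10}
$$

Let $V_g$ have as columns the $S_g$ vectors $a(\tau_l^i)$ of group $g$. Put

$$
W_g=[V_g,\ \operatorname{diag}(n/\bar n)V_g],\qquad\bar n^2=N^{-1}\sum_nn^2 .
$$

Gershgorin's theorem and (10) give

$$
\|W_g^*W_g/N-I\|\lesssim L/(N\Delta)=o(1). \tag{11}
$$

We use two standard inequalities. Let $x\sim\mathcal{CN}(0,I)$, let $\theta_i$ be independent uniform phases, and let $C$ and $v_i$ be fixed. Then

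$$
\mathbb P\{\|Cx\|>\|C\|_F+t\|C\|\}\le\mathrm e^{-t^2}, \tag{12}
$$

$$
\mathbb P\Big\{\Big\|\sum_i\theta_iv_i\Big\|^2>t^2\sum_i\|v_i\|^2\Big\}\le2\mathrm e^{-t^2/2}. \tag{13}
$$

The first is Gaussian concentration. The second is Hoeffding's inequality in Hilbert space [19].

**Lemma 1.** *Let $Y$ be a centered circular Gaussian matrix with dimensions $N^{O(1)}$. Suppose that $\beta\le\alpha$ and*

$$
\|\mathbb EY^*Y\|\le\alpha,\qquad\|\mathbb EYY^*\|\le\beta,\qquad\mathbb E|\operatorname{tr}U^*Y|^2\le\beta\|U\|_F^2\quad\text{for all }U .
$$

*Then w.h.p. $\|Y^*Y-\mathbb EY^*Y\|\lesssim L\sqrt{\alpha\beta}$.*

The proof is in Appendix D. Its main application is to $Y=P[\operatorname{diag}(b_j)\Theta_j]_j$, where $P$ is a fixed orthogonal projector and the $b_j$ are independent standard Gaussian vectors. The hypotheses then hold whenever

$$
\alpha\ge\max_j\|\Theta_j\|^2,\qquad\alpha\ge\beta\ge\max_n\sum_j\|\Theta_j(n,:)\|^2. \tag{14}
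$$

### B. The forced zeros

View $\omega^i=(\omega_l^i)_l$ as a vector in $\mathbb C^{S_g}$ supported on the paths of user $i\in g$. Let the columns of $O_i$ be an orthonormal basis for the orthogonal complement of $\{\omega^{i'}:i'\in g,\ i'\ne i\}$. The matrix $\Phi_i=V_gO_i$ has $S_g-r_g+1$ columns, and

$$
\|\Phi_i(n,:)\|^2=S_g-\sum_{i'\in g\setminus\{i\}}|h_{i'}(n)|^2/s_{i'}. \tag{15}
$$

For an idle column $b$ of user $i$, put $Y_b=\operatorname{diag}(b)\Phi_i$. Every certificate satisfies $Y_b^*\lambda=0$. For the user's own paths this follows from (4), and for the other paths from Proposition 1.

Let $P$ project onto the orthogonal complement of the columns of all the $Y_b$. Define $P_{-b}$ in the same way with $b$ omitted. Every certificate has $P\lambda=\lambda$.

**Lemma 2.** *Let $b_j\sim\mathcal{CN}(0,I_N)$ be independent. Let $\Phi_j\in\mathbb C^{N\times d_j}$ be fixed, with $\max_j\|\Phi_j^*\Phi_j/N-I\|=o(1)$. Put $\zeta_j(n)=\|\Phi_j(n,:)\|^2-d_j$. Suppose that $\mu_j$ bounds $d_j$ and every $\|\Phi_j(n,:)\|^2$, and that*

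$$
\mu_j\lesssim\frac N{L^4},\qquad\sum_j\mu_j\le2N,\qquad\sum_jd_j\le\frac{2N}3,\qquad\max_n\Big|\sum_j\zeta_j(n)\Big|\lesssim\frac N{L^{3/2}} .
$$

*Then w.h.p. the columns of the matrices $\operatorname{diag}(b_j)\Phi_j$ are linearly independent. Moreover, every diagonal entry of the projector onto their orthogonal complement equals $1-\sum_jd_j/N+o(1)$.*

The proof is in Appendix D. We apply the lemma given the phases, with $\mu_b=S_g$ for columns of group $g$.

The last hypothesis follows from (15) and (9). Here $\pi_{i'}$ is the number of idle columns of the other users in the group of $i'$, and $\Pi=N^\star$. The remaining hypotheses follow from (8) and (11). Hence, w.h.p., for all $n$ and $b$,

$$
P(n,n)=p+o(1),\qquad P_{-b}(n,n)=p+o(1), \tag{16}
$$

where

$$
pN=N-\sum_g(S_g-r_g+1)(K_g-r_g)=N-(1-o(1))N_{\rm z}.
$$

Note that $pN\ge N-N_{\rm z}$, so $p\ge1/3$.

When a group $g$ is fixed, $B'$ denotes the matrix of its idle columns, and $X'=B'^*\operatorname{diag}(\lambda)$. Since $L^4\le K_g\lesssim N/L^4$, w.h.p.

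$$
\|B'\|^2=(1+o(1))N,\qquad\nu_n:=\|B'(n,:)\|^2=(1+o(1))K_g. \tag{17}
$$

### C. The converse

Choose $g$ that maximizes $K_g/w_g^2$, and put $z=P\tilde y$. Given the phases and the idle columns, $z$ is Gaussian with covariance at most $\sigma^2P$, where $\sigma^2=(1+o(1))\Sigma$.

We apply Lemma 1 to $Y=\operatorname{diag}(\bar z)B'$. By (16) and (17),

$$
\|\mathbb EY^*Y\|\le\sigma^2(p+o(1))\|B'\|^2=(1+o(1))\Sigma pN .
$$

The other two hypotheses hold with $\beta=\sigma^2\max_n\nu_n$. For $\mathbb EYY^*=\operatorname{Cov}(\bar z)\odot B'B'^*$ this is the Schur product theorem, and for the trace condition it is Cauchy–Schwarz. The deviation in Lemma 1 is $O(L\Sigma\sqrt{NK_g})=o(\Sigma N)$. So, w.h.p.,

$$
\|B'^*\operatorname{diag}(z)\|^2\le(1+o(1))\Sigma pN .
$$

Suppose a certificate exists. By (4) and $P\lambda=\lambda$,

$$
\Sigma=\lambda^*\tilde y=\lambda^*z=\operatorname{tr}\big(X'^*B'^*\operatorname{diag}(z_n/\nu_n)\big).
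$$

The nuclear norm bound of Proposition 1 now gives

$$
\Sigma\le w_g\sqrt{K_g}\cdot(1+o(1))\frac{\sqrt{\Sigma pN}}{K_g}.
$$

Thus $pN\ge(1-o(1))N_{\rm e}$, and so $N\ge(1-o(1))N^\star$. This proves (a).

### D. Constructing the dual certificate

From now on, assume (6) and $N\ge(1+\epsilon)N^\star$. Let $\Lambda$ be the diagonal part of $P$, and let $g(i)$ be the group of user $i$. Define

$$
A=[\operatorname{diag}(x_i)W_{g(i)}]_{i=1}^r,\qquad\tilde A=\Lambda^{-1}A,\qquad G=A^*P\tilde A .
$$

The matrix $A$ has $d=2\sum_gr_gS_g\lesssim N/k_-$ columns.

Given $P$, the factor $\Lambda^{-1}$ makes $\mathbb EG$ block diagonal with blocks $W_{g(i)}^*W_{g(i)}$. Apply Lemma 1 through (14), with $\Theta_i=[W_{g(i)},\Lambda^{-1}W_{g(i)}]$, $\alpha\asymp N$ and $\beta\asymp d$. Together with (11), this shows that w.h.p.

$$
G^{-1}=\frac{I+R}N,\qquad\|R\|\lesssim\delta:=L\sqrt{d/N}+\frac L{N\Delta}.
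$$

By (6),

$$
L\rho\delta^2\lesssim1/L. \tag{18}
$$

Let $u\in\mathbb C^d$ have the entry $w_i\omega_l^i$ at the column $x_i\odot a(\tau_l^i)$ of $A$, and zeros elsewhere. Then $Au=\tilde y$. Set

$$
\lambda=P\tilde AG^{-1}u=\lambda^0+\lambda^1,\qquad\lambda^0=\frac{P\Lambda^{-1}\tilde y}N,\qquad\lambda^1=\frac{P\tilde ARu}N .
$$

We have $A^*\lambda=u$ and $P\lambda=\lambda$, so (4) holds. It remains to find the matrices $Q_g$.

Write $\omega^i=\theta_i\tilde\omega^i$ with $\theta_i=\omega_1^i$. The $\theta_i$ are independent uniform phases, independent of all the $\tilde\omega^i$ and of the codebooks. The matrices $P$, $A$ and $G$ do not depend on them. By (13), any matrix $C$ independent of the $\theta_i$ satisfies, w.h.p.,

$$
\|Cu\|^2\lesssim L\,w_+^2s_+\|C\|_F^2. \tag{19}
$$

Fix a group $g$ and write $w=w_g$. For a point $\tau$, let $\tau_0$ be a nearest delay of the group. Put $t=\tau-\tau_0$ and $\kappa=\kappa(t)$.

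### E. Bounding the message rows

Let $m(\tau)\in\mathbb C^{r_g}$ collect the first entries of $q_i(\tau)$ for $i\in g$. The equation $A^*\lambda=u$ gives

$$
m(\tau_l^i)=w\,\omega_l^i\mathbf e_i,\qquad m'(\tau_l^i)=0 .
$$

We have $m_i(\tau)=vG^{-1}u$ for the row vector $v=(x_i\odot a(\tau))^*P\tilde A$. Its mean given $P$ is $a(\tau)^*W_g$ in block $i$ and zero elsewhere. Appending $a(\tau)$ to $\Theta_i$ in Lemma 1 gives $\|v-\mathbb Ev\|\lesssim N\delta$. Hence $\|vG^{-1}-\mathbb Ev/N\|\lesssim\delta$.

Define

$$
m_i^0(\tau)=(\mathbb Ev)u/N=w\sum_l\omega_l^i\,\kappa(\tau-\tau_l^i).
$$

By (19) and (18), w.h.p.

$$
\|m(\tau)-m^0(\tau)\|^2\lesssim r_gL\,w_+^2s_+\delta^2=o(w^2).
$$

Apply this on a uniform grid of $10N$ points. Bernstein's inequality for trigonometric polynomials extends it to all $\tau$. It also bounds the second derivative of $m-m^0$ by $o(wN^2)$.

On the segment from $\tau_0$ to $\tau$, the delays other than $\tau_0$ contribute $O(wL/(N\Delta))=o(w)$ to $m^0$, by (10). They contribute $o(wN^2)$ to its second derivative. The function

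$$
\chi(\tau)=m(\tau)-\kappa(\tau-\tau_0)\,m(\tau_0)
$$

vanishes at $\tau_0$ together with its derivative. Therefore, uniformly in $\tau$,

$$
\|\chi(\tau)\|\le o(w)\min\{1,N^2t^2\}=o(w)(1-\kappa^2). \tag{20}
$$

### F. Bounding the idle rows

For $\tau\ne\tau_0$, define

$$
\psi_\tau=\frac{a(\tau)-\kappa\,a(\tau_0)}{\sqrt{1-\kappa^2}},\qquad\Psi_\tau=\big[(\bar\theta_ih_i/s_i)_{i\in g},\ \psi_\tau\big].
$$

The matrix $\Psi_\tau$ does not depend on the $\theta_i$. We claim that w.h.p.

$$
\sup_\tau\|X'\overline{\Psi_\tau}\|^2\le\vartheta w^2,\qquad\vartheta=\frac1{1+\epsilon/2}. \tag{21}
$$

*Size of $\Psi_\tau$.* By (10), its entries are $O(1)$. We have $\|\psi_\tau\|^2=N$ and $\psi_\tau\perp a(\tau_0)$. For any other delay $\tau'$ of the group, (10) gives

$$
|\kappa(\tau'-\tau)-\kappa(t)\kappa(\tau'-\tau_0)|\lesssim\frac{\min\{1,N|t|\}}{N\Delta}.
$$

Thus $\|V_g^*\psi_\tau\|\lesssim\sqrt{S_g}/\Delta=o(N)$, by (6). The first $r_g$ columns of $\Psi_\tau$ equal $V_g$ times a contraction. By (11), it follows that $\|\Psi_\tau\|^2\le(1+o(1))N$.

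*Contribution of $\lambda^0$.* Fix $\tau$ and a unit vector $v\in\mathbb C^{r_g+1}$. Put $\psi=\Psi_\tau v$ and $F=P\operatorname{diag}(\psi)B'$. Then

$$
B'^*\operatorname{diag}(\lambda^0)\bar\psi=F^*\Lambda^{-1}\tilde y/N,\qquad\|\psi\|_\infty\lesssim\sqrt{r_g},\qquad\|F\|\lesssim\sqrt{r_gN}.
$$

Let $t_0^2=C_0r_gL$ for a large constant $C_0$. By (6), $t_0\sqrt{r_g}=o(\sqrt{K_g})$.

For each column $b$ of $B'$, we have $P\preceq P_{-b}$, and $P_{-b}$ is independent of $b$. By (16) and (12), outside an event of probability $\mathrm e^{-t_0^2}$,

$$
\|P(b\odot\psi)\|\le\|P_{-b}(b\odot\psi)\|\le\sqrt{p+o(1)}\,\|\psi\|+t_0\|\psi\|_\infty\le(1+o(1))\sqrt{pN}.
$$

Hence $\|F\|_F^2\le(1+o(1))K_gpN$.

Given the phases, $\tilde y$ is independent of $F$ and $\Lambda$. A second use of (12) gives

$$
\|F^*\Lambda^{-1}\tilde y/N\|\le(1+o(1))\frac{\sqrt\Sigma}{pN}\big(\|F\|_F+t_0\|F\|\big)\le(1+o(1))\sqrt{\frac{K_g\Sigma}{pN}} .
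$$

For large $C_0$, this holds simultaneously for all $v$ in a $1/N$-net of the unit sphere with at most $(3N)^{2r_g+2}$ points. So it bounds the spectral norm of $B'^*\operatorname{diag}(\lambda^0)\overline{\Psi_\tau}$. Since $K_g\Sigma\le w^2N_{\rm e}$ and $pN\ge(1+\epsilon)N_{\rm e}$, the square of that norm is at most $(1+o(1))w^2/(1+\epsilon)$.

*Contribution of $\lambda^1$.* Now let $\psi$ be a single column of $\Psi_\tau$, with $F$ defined as before. By (17), $\|F\|_F^2\lesssim K_gN$ and $\|F\|^2\lesssim N$. Applying (12) to each column of $\tilde A$ gives $\|F^*\tilde A\|_F^2\lesssim dK_gN$.

Apply (19) with $C=F^*\tilde AR/N$, and sum over the $r_g+1$ columns. Since $d\le2(\max_gr_g)\Sigma/w_-^2$, (18) gives

$$
\|B'^*\operatorname{diag}(\lambda^1)\overline{\Psi_\tau}\|_F^2\lesssim r_gL\,w_+^2s_+\delta^2\,\frac{dK_g}N\lesssim L\rho\delta^2\,\frac{K_g\Sigma}N=o(w^2).
$$

*Uniformity in $\tau$.* The functions $(\mathrm e^{-\mathrm j2\pi nt}-\kappa(t))/t$ are $O(N^2)$-Lipschitz in $t$. By (10), their mean square over $n$ is bounded below by a constant. So $\psi_\tau$ is $N^{O(1)}$-Lipschitz on each side of $\tau_0$. Also $\|X'\|\le N^{O(1)}w$ w.h.p. A net of $N^{O(1)}$ values of $\tau$ therefore proves (21).

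### G. Constructing the Gram matrix

Let $\Gamma$ have the columns $\gamma_i=X'\bar h_i/(ws_i)$ for $i\in g$, and put $\xi=X'\overline{\psi_\tau}/w$. Then (21) says

$$
\Gamma\Gamma^*+\xi\xi^*\preceq\vartheta I. \tag{22}
$$

The equation $P\lambda=\lambda$ has two consequences. First, $\gamma_i$ vanishes on the idle rows of user $i$. Second, at every delay of the group,

$$
X'\overline{a(\tau_l^i)}=w\,\omega_l^i\gamma_i=\Gamma m(\tau_l^i). \tag{23}
$$

Indeed, $a(\tau_l^i)-\bar\omega_l^ih_i/s_i$ lies in the range of $\Phi_{i'}$ for every $i'\in g$.

Let $X$ stack the $r_g$ message rows above $X'$, and set

$$
T=\begin{pmatrix}I&\Gamma^*\\ \Gamma&I\end{pmatrix},\qquad Q^0=X^*T^{-1}X .
$$

The matrix $T$ is positive definite by (22). Let $\Pi_i$ be the coordinate projector onto the rows of user $i$. The first consequence above gives $\Pi_iT\Pi_i=\Pi_i$. Hence $T^{1/2}\Pi_iT^{1/2}\preceq I$, which means $\Pi_i\preceq T^{-1}$. Therefore

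$$
Q^0\succeq X_i^*X_i\quad\text{for all }i\in g .
$$

By the block inversion formula and (23),

$$
a(\tau)^TQ^0\overline{a(\tau)}=\|m(\tau)\|^2+v^*(I-\Gamma\Gamma^*)^{-1}v,
$$

where

$$
v=X'\overline{a(\tau)}-\Gamma m(\tau)=w\sqrt{1-\kappa^2}\,\xi-\Gamma\chi(\tau).
$$

Inequality (22) implies $\xi\xi^*\preceq\vartheta(I-\Gamma\Gamma^*)$. Consequently

$$
\xi^*(I-\Gamma\Gamma^*)^{-1}\xi\le\vartheta,\qquad\|(I-\Gamma\Gamma^*)^{-1}\|\le(1-\vartheta)^{-1}.
$$

Using (20), for every $\tau$ that is not a delay of the group we obtain

$$
a(\tau)^TQ^0\overline{a(\tau)}\le w^2\big[\kappa^2+(\vartheta+o(1))(1-\kappa^2)\big]<w^2. \tag{24}
$$

By the Fejér–Riesz theorem, $w^2-a(\tau)^TQ^0\overline{a(\tau)}=|a(\tau)^Tc|^2$ for some $c\in\mathbb C^N$. Then $Q_g=Q^0+cc^*$ is feasible. Doing this for every group proves exactness.

For singleton groups, (24) gives $\|q_i(\tau)\|<w_i$ away from the delays of user $i$. By complementary slackness, every minimizer of (2) has the form $Z_i=\sum_lv_{il}\,a(\tau_l^i)^T$.

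The columns of the matrices $\operatorname{diag}(a(\tau_l^i))B_i$ are linearly independent. The idle ones are independent by Lemma 2, and $PA$ has full column rank because $G$ is invertible. Hence $y$ determines $v_{il}=c_l^if_i$. Both the strict inequality and this independence persist when $M$ is increased. This proves (b). ∎

## Appendix C: Proof of Proposition 2

For the first claim, let $\tilde y=\sum_{i,l}\omega_l^i\,a(\tau_l^i)\odot B_if_i$. A certificate has $\lambda^*\tilde y=S$. Parseval's identity gives

$$
k_i\|\lambda\|^2=\int_0^1\|q_i(\tau)\|^2\,d\tau\le1\quad\text{for every }i .
$$

So exactness implies $\|\tilde y\|^2\ge k_+S^2$. Since $\mathbb E\|\tilde y\|^2=NS$, Markov's inequality proves the claim.

For the second claim, suppose first that users $i\ne i'$ have a common delay, with phases $\omega$ and $\omega'$. By (7),

$$
\bar\lambda\odot(\omega B_if_i-\omega'B_{i'}f_{i'})=0 .
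$$

Almost surely the second factor has no zero entry. Then $\lambda=0$, which contradicts (4).

Now suppose all delays are distinct and $N\le(S-r)K$. By Proposition 1, $\lambda$ is orthogonal to the $(S-r)K$ vectors

$$
b\odot\big(a(\tau_l^i)-z_l^i\,a(\tau_1^i)\big),\qquad z_l^i=\omega_1^i/\omega_l^i,\quad l\ge2,
$$

where $b$ ranges over all $K$ codebook columns. The minors of the matrix with these columns are polynomials in the codebook entries and the $z_l^i$.

Set every $z_l^i=0$. Let the $b$ be indicators of disjoint runs of at most $S-r$ consecutive indices, together covering all $N$ indices. The matrix is then block diagonal, with Vandermonde blocks of full row rank. So some $N\times N$ minor is a nonzero polynomial. Its variables are independent and uniform on the circle, so it is almost surely nonzero. Again $\lambda=0$. ∎

## Appendix D: Sub-proofs

### A. Proof of Lemma 1

Write $\|Z\|_{(\ell)}=(\mathbb E\|Z\|^\ell)^{1/\ell}$. We use the matrix Khintchine inequality, which follows by integrating [18, Thm. 1.5]. For a centered Gaussian matrix $Z$ with dimensions $N^{O(1)}$ and for $\ell\ge L$, it states that

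$$
\|Z\|_{(\ell)}\lesssim\sqrt\ell\,\max\{\|\mathbb EZ^*Z\|,\|\mathbb EZZ^*\|\}^{1/2}. \tag{25}
$$

Write $Y=\sum_a\gamma_aA_a$, with $N^{O(1)}$ independent variables $\gamma_a\sim\mathcal{CN}(0,1)$. Let $\hat Y$ be an independent copy. Rotation invariance shows that $Y^*Y-\hat Y^*\hat Y$ has the same law as $Y^*\hat Y+\hat Y^*Y$. By Jensen's inequality,

$$
\|Y^*Y-\mathbb EY^*Y\|_{(\ell)}\le2\|Y^*\hat Y\|_{(\ell)} .
$$

Given $Y$, the two variance parameters of $Y^*\hat Y$ are at most $\beta\|Y\|^2$ and $\|\Xi\|^2$, where $\Xi=[A_1^*Y,A_2^*Y,\dots]$.

The matrix $\Xi$ is Gaussian, and $\mathbb E\Xi\Xi^*\preceq\alpha\beta I$. For a block vector $v=(v_a)$, two uses of the trace hypothesis give

$$
\mathbb E\|\Xi v\|^2\le\beta\sum_j\Big\|\sum_aA_a\mathbf e_jv_a^*\Big\|_F^2=\beta\sum_{j'}\Big\|\sum_a\overline{v_a(j')}A_a\Big\|_F^2\le\beta^2\|v\|^2 .
$$

The second use is in the adjoint form $\|\sum_ac_aA_a\|_F^2\le\beta\|c\|^2$.

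By (25), $\|\Xi\|_{(\ell)}\lesssim\sqrt{\ell\alpha\beta}$ and $\|Y\|_{(\ell)}\lesssim\sqrt{\ell\alpha}$. Applying (25) conditionally on $Y$ then gives $\|Y^*\hat Y\|_{(\ell)}\lesssim\ell\sqrt{\alpha\beta}$. Markov's inequality with $\ell\asymp L$ completes the proof. ∎

### B. Proof of Lemma 2

*Proof road-map.* We impose the constraints one block at a time and follow each diagonal entry of the projector. A random order averages out the uneven row norms of the individual blocks.

*Proof details.* Put the $J\le2N$ blocks in a uniformly random order, and index them by the step $t$. Let $Y_t=\operatorname{diag}(b_t)\Phi_t$, and let $P_t$ be the projector after $t$ steps. Define

$$
p_t=1-\frac1N\sum_{t'\le t}d_{t'}\ge\frac13,\qquad\eta_t=\max_n|P_t(n,n)-p_t|\le1 .
$$

The matrix $G_t=Y_t^*P_{t-1}Y_t$ has conditional mean $\Phi_t^*\operatorname{diag}(P_{t-1}(n,n))\Phi_t$. Lemma 1 with $\alpha=2N$ and $\beta=\mu_t$ gives, w.h.p.,

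$$
\|G_t/N-p_{t-1}I\|\le2\eta_{t-1}+o(1).
$$

As long as $\eta_{t-1}\le1/12$, the matrix $G_t$ is invertible. Fix $n$ and put $v_t=Y_t^*P_{t-1}\mathbf e_n$. Then

$$
P_{t-1}(n,n)-P_t(n,n)=v_t^*G_t^{-1}v_t=\frac{\|v_t\|^2}N\Big(\frac1{p_{t-1}}+O(\eta_{t-1})+o(1)\Big). \tag{26}
$$

Decompose

$$
\|v_t\|^2=d_tP_{t-1}(n,n)+Z_t+\xi_t,\qquad Z_t=\sum_{n'}|P_{t-1}(n',n)|^2\zeta_t(n').
$$

The first two terms are the mean over $b_t$, and their sum is at most $\mu_t$.

Given the order and the earlier Gaussian vectors, $\xi_t$ is centered with subexponential norm $O(\mu_t)$. Moreover, $\sum_t\mu_t^2\lesssim N^2/L^4$. By the martingale Bernstein inequality, w.h.p. all partial sums of $\xi_t$, of $\xi_t/p_{t-1}$ and of $\eta_{t-1}\xi_t$ are $o(N)$.

For $Z_t$, condition only on the first $t-1$ steps. The next block is then uniform among the $J-t+1$ unused ones. Bernstein's inequality remains valid for sampling without replacement [20]. Together with the last hypothesis, it shows that w.h.p. the sum of $\zeta_j(n')$ over the unused blocks is $O(NL^{-3/2})$, for all $t$ and $n'$.

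The conditional means of the $Z_t$ therefore have absolute sum at most

$$
O(NL^{-3/2})\sum_{t=1}^J\frac1{J-t+1}=O(NL^{-1/2}).
$$

Their conditional variances sum to $O(L\sum_j\mu_j^2)=O(N^2/L^3)$, and $|Z_t|\le\mu_t\lesssim N/L^4$. By Freedman's inequality [21], w.h.p. all partial sums of $Z_t/p_{t-1}$ are $o(N)$.

Finally, $d_tP_{t-1}(n,n)/p_{t-1}=d_t+O(\mu_t\eta_{t-1})$. Summing (26) and maximizing over $n$ gives

$$
\eta_t\le o(1)+C\sum_{t'\le t}\frac{\mu_{t'}}N\,\eta_{t'-1},
$$

provided that all earlier errors are at most $1/12$. Since $\eta_0=0$ and $\sum_t\mu_t\le2N$, induction and the discrete Gronwall inequality give $\max_t\eta_t=o(1)$. In particular every $G_t$ is invertible, which proves the linear independence. ∎

## References

[1] S. Daei, S. Razavikia, M. Skoglund, G. Fodor and C. Fischione, "Timely and painless breakups: Off-the-grid blind message recovery and users' demixing," *IEEE Trans. Inf. Theory*, 2025; arXiv, June 2024.

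[2] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[3] G. Tang, B. N. Bhaskar, P. Shah and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] Y. Chi, "Guaranteed blind sparse spikes deconvolution via lifting and convex optimization," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[5] D. Yang, G. Tang and M. B. Wakin, "Super-resolution of complex exponentials from modulations with unknown waveforms," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] Y. Li and Y. Chi, "Stable separation and super-resolution of mixture models," *Appl. Comput. Harmon. Anal.*, vol. 46, 2019.

[7] E. Vargas, K. V. Mishra, R. Jacome, B. M. Sadler and H. Arguello, "Dual-blind deconvolution for overlaid radar-communications systems," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023.

[8] H. Wang, J. Chen, H. Fan, Y. Zhao and L. Yu, "Simultaneous blind demixing and super-resolution via vectorized Hankel lift," arXiv:2401.11805.

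[9] J. Chen, "Fast and provable simultaneous blind super-resolution and demixing for point source signals: Scaled gradient descent without regularization," arXiv:2407.09900.

[10] A. Flinth, "Sparse blind deconvolution and demixing through $\ell_{1,2}$-minimization," *Adv. Comput. Math.*, vol. 44, 2018.

[11] M. Stojnic, F. Parvaresh and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[12] D. L. Donoho, I. Johnstone and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[14] M. Yuan and Y. Lin, "Model selection and estimation in regression with grouped variables," *J. Roy. Statist. Soc. B*, vol. 68, 2006.

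[15] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[16] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[17] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[21] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
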